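# Two Filters Suffice: Complete Hierarchical Moment Invariants for Nonnegative Planar Images

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hierarchical moment invariants take the magnitude of a local moment at every layer and pool the last feature map. Each magnitude discards a phase, and pooling discards all positions, so such fixed representations are usually regarded as lossy. This paper shows that, taken together, they lose nothing. Fix two bounded, exponentially decaying filters: a radial blur, and a polar filter of angular order one with a real radial profile and nonzero first moment. We prove that the integrals of their magnitude cascades, over all depths, determine every nonnegative planar image with an exponential moment up to translation, rotation, and reflection. The representation uses one channel and has no learned parameters, and the image need not be generic. For Gaussian filters we also prove a finite version. On piecewise constant images with a fixed rectangular pixel grid and intensities in a compact positive interval, finitely many of the invariants are complete and have a Hölder continuous inverse modulo symmetry. In the continuous model, a fixed geometric front-end followed by a learned back-end therefore approximates every continuous invariant function on a compact set of images. Our results give no effective bounds on depth or conditioning.

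**Index Terms**—Representation, invariance, completeness, moments, scattering.

## 1 Introduction

An invariant representation should identify transformed copies of an image and keep all other images apart. The first requirement can usually be checked in a few lines. The second, called *completeness*, decides whether information has been lost before learning starts. This paper establishes completeness for the hierarchical moment invariants from which Qi et al. [1] derive their GeoFormer backbone.

### 1.1 Completeness as the Limit of Discriminability

Magnitudes of polar moments are the simplest rotation invariants, and they are incomplete. Rotating one angular Fourier component of an image while fixing the others changes no magnitude. The classical remedy is to keep phases by multiplying moments of different orders [5], [6].

Hierarchical invariants [2] follow another strategy. They compute a local moment at every position, take its magnitude, and repeat on the resulting field. Different moments are never combined. The question is whether repetition alone recovers what the magnitudes discard.

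### 1.2 State of the Art and Motivation

The uniqueness results known to us fall into three groups.

*Algebraic moment invariants* can be complete [5], [6], but they use unboundedly many basis functions and explicit products between them.

*Phase retrieval* recovers signals from filter magnitudes [11], but it needs the entire magnitude fields, which are not invariant.

*Pooled cascades* are invariant. Their known uniqueness results concern special signals, such as collision-free spike trains [12], or partial information, such as the power spectrum [13]. They also use filters at many scales.

**Motivation.** Qi et al. [1] show that continuous local linear operators on scalar channels that commute with compactly supported diffeomorphisms are 1×1 convolutions. Since these cannot mix positions, they argue that a fixed geometric front-end with a learned back-end cannot preserve spatial discrimination, and that learning must be interleaved with geometry. This raises two questions. 1) Which images does the fixed front-end actually confuse? 2) Can a finite front-end distinguish all images of a given resolution?

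### 1.3 Main Ideas and Contributions

If two images have the same invariants, then so do their feature maps. Any fact proved about all such pairs can therefore be applied again to the feature maps. We exploit this in four steps.

1) Repeated blurring makes an image a small perturbation of a Gaussian. The moments of the next magnitude layer then have computable expansions in the moments of the input.
2) The lowest nonradial moment supplies a reference orientation.
3) The magnitude couples each higher angular frequency to this reference and moves it to a lower frequency, where it is determined by induction.
4) For Gaussian filters, enough invariants depend analytically on the pixel values to allow a finite selection.

Our contributions are threefold.

- **Completeness.** Two fixed filters determine every nonnegative image with an exponential moment up to congruence (Theorem 1). To our knowledge, this is the first completeness theorem for a pooled magnitude cascade with a finite filter bank.
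- **Finiteness and stability.** For Gaussian filters and pixel images with intensities in a compact positive interval, finitely many invariants suffice, with a Hölder estimate (Theorem 2).
- **Architectural consequence.** The front-end/back-end design is universal on compact sets of images (Corollary 1). In this setting, any advantage of interleaving concerns efficiency or conditioning.

## 2 Related Work

### 2.1 Moment Invariants

Moment invariants originate with Hu [3]. Abu-Mostafa and Psaltis [4] studied their information loss through complex moments. Flusser [5], [6] constructed complete bases by normalizing against a nonzero reference moment. We borrow the idea of a reference moment, although none of the required products is given to us. The hierarchical construction and its invariance are due to Qi et al. [2].

### 2.2 Scattering Transforms

Cascades of filter magnitudes were introduced by Mallat [7] and applied to images by Bruna and Mallat [8]. Globally pooled versions are analyzed in [9], and Gaussian harmonic filters appear in [10]. Häberle and Bölcskei [14] study the separation capacity of such networks, which is a different question from injectivity.

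The closest method to ours is that of Allen and Kon [15]. They recover the moments of a signal recursively from the zero sets of its wavelet transform at scales tending to infinity. We also expand at large scales, but observe only one number per feature map.

### 2.3 Learned Channel Mixing

Inserting learned 1×1 convolutions between fixed spatial filters greatly improves accuracy in practice [1], [16]. Karella et al. [17] suggest that networks with locally invariant features may infer relative orientations from spatial arrangement. Theorem 1 shows that this is possible even without learning.

## 3 Foundations

### 3.1 Notations

We identify $\mathbb R^2$ with $\mathbb C$ and write $z=\varrho e^{\mathrm j\theta}$, where $\mathrm j=\sqrt{-1}$.

- An **image** is a nonzero function $f\ge0$ with $\int e^{c|z|}f<\infty$ for some $c>0$.
- Two images are **congruent** if they agree almost everywhere after a Euclidean isometry.
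- $G(z)=\pi^{-1}e^{-|z|^2}$ is the Gaussian.
- If $f$ has centroid $z_f$, its **moments** are
$$a_{pq}(f)=\frac{\int (z-z_f)^p\,\overline{(z-z_f)}^{\,q}f}{p!\,q!\int f}.$$
- The moment $a_{pq}$ has **weight** $p+q$ and **frequency** $p-q$. Both are additive on monomials. A moment of frequency zero is **radial**.

We have $a_{00}=1$, $a_{10}=0$ and $a_{qp}=\overline{a_{pq}}$. Rotation by $\alpha$ multiplies $a_{pq}$ by $e^{\mathrm j(p-q)\alpha}$, and reflection in the real axis conjugates it. The Fourier transform of an image is real analytic, so its mass and moments determine it up to translation.

### 3.2 Hierarchical Invariants

**Assumption 1 (Filter pair).** *The filters $V_0(z)=R_0(\varrho)$ and $V_1(z)=R_1(\varrho)e^{\mathrm j\theta}$ have real measurable profiles bounded in absolute value by $Ce^{-c\varrho}$ for some $C,c>0$, and*
$$V_0\ge0,\qquad \int V_0=1,\qquad \int_0^\infty R_1(\varrho)\varrho^2\,d\varrho\ne0 .$$

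Constant profiles on a disk satisfy the assumption. Up to normalization, these are the polar cosine kernels of orders $(0,0)$ and $(0,1)$ used in [1]. Another example is the *Gaussian pair* $V_0=G$, $V_1=zG$.

Define
$$\mathcal M_0f=|V_0*f|,\qquad \mathcal M_1f=|V_1*f|,\qquad \mathcal U_n=\mathcal M_1\mathcal M_0^{\,n}.$$
These operators commute with isometries on real functions. They map images to images, since a product of nonzero analytic Fourier transforms is nonzero.

A *path* is a finite sequence $\mathbf p=(n_1,\dots,n_L)$ of nonnegative integers. Its invariant is
$$\mathcal R_{\mathbf p}(f)=\int\mathcal U_{n_L}\cdots\mathcal U_{n_1}f. \tag{1}$$
The empty path gives $\int f=\int\mathcal M_0f$. These are the hierarchical invariants of [1, Sec. 3.4] with the simplest readout, global pooling.

**Definition 1 (Tree).** A *tree* is a set of paths that contains the empty path and, with each member $\mathbf p$, contains $(\mathbf p,n)$ for infinitely many $n$.

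The set of all paths is a tree.

## 4 Completeness of the Fixed Hierarchy

### 4.1 Why Two Filters Are Enough

**Theorem 1 (Completeness).** *Under Assumption 1, let $\mathcal P$ be any tree. Two images $f,g$ satisfy $\mathcal R_{\mathbf p}(f)=\mathcal R_{\mathbf p}(g)$ for all $\mathbf p\in\mathcal P$ if and only if they are congruent.*

*Proof sketch.* A counterexample remains one after $\mathcal U_n$, for infinitely many $n$. Among all counterexamples, take the least weight $r$ of a nonzero nonradial moment. That moment turns out to be $a_{r0}$ or its conjugate, and a low-order calculation aligns the two images.

Now suppose that moments of weight below $k$ are determined. At frequency $k-r$, the next feature map contains a linear term in $a_{kr}$ and a quadratic term in $a_{k0}a_{0r}$. Their radial profiles are independent, so $a_{k0}$ is determined. Hence all moments agree. The full proof is in Appendices A and B. □

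- **Scope.** The theorem concerns convolution on the plane and paths of unbounded length. Symmetric images are included. Lattice discretizations of the filters are not covered.
- **Positivity.** Some restriction on signs is necessary. For compactly supported filters and compactly supported $f_1,f_2$ far apart, $f_1+f_2$ and $f_1-f_2$ have the same first-layer magnitudes.
- **Wavelets.** For the Gaussian pair, the paths whose numbers $n_l+1$ are increasing powers of 4 form a tree. Thus dyadic scattering with the single wavelet $zG$ is complete on images, using only frequency-decreasing paths.

### 4.2 The Front-End/Back-End Design Is Universal

**Corollary 1.** *Under Assumption 1, let $\mathcal K\subset L^1$ be a compact set of images. Every continuous function on $\mathcal K$ that takes equal values on congruent images is a uniform limit of polynomials in finitely many $\mathcal R_{\mathbf p}$.*

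*Proof.* Each $\mathcal R_{\mathbf p}$ is Lipschitz on $L^1$. By Theorem 1, these functions separate the points of the compact quotient of $\mathcal K$ by congruence. Apply the Stone–Weierstrass theorem. □

**Corollary 2 (Signed signals).** *Under Assumption 1 with $V_0=G$, the numbers $\mathcal R_{\mathbf p}(\mathcal M_0f)$ determine every real $f$ with an exponential moment up to congruence and a global sign.*

*Proof.* The empty path detects $f=0$. Otherwise Theorem 1 gives $|G*f|=|G*g|$ after an isometry of $g$. The real analytic functions $G*(f-g)$ and $G*(f+g)$ then have zero product, so one of them vanishes. Hence $f=\pm g$. □

**Remark 1.** Corollary 1 of [1], which says that pointwise layers create no spatial interaction, is unaffected. Our results show that a deep enough fixed front-end already supplies all the interaction needed for discrimination.

## 5 A Finite Complete Representation

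Tile a rectangle by $N$ unit squares and fix $0<\epsilon<1$. For $\beta\in B=[\epsilon,1]^N$, let $f_\beta$ take the value $\beta_l$ on the $l$-th square and vanish outside the rectangle. The symmetry group $\mathfrak G$ of the rectangle permutes the pixels. A congruence must preserve the support, so $f_\beta$ and $f_{\beta'}$ are congruent exactly when $\beta'\in\mathfrak G\beta$.

**Theorem 2 (Finite completeness and stability).** *For the Gaussian pair, and for each such grid and $\epsilon$, there are a finite set $\mathcal P_0$ of paths and constants $C,\gamma>0$ such that*
$$\min_{\mathfrak g\in\mathfrak G}\|\beta-\mathfrak g\beta'\|\le C\max_{\mathbf p\in\mathcal P_0}\big|\mathcal R_{\mathbf p}(f_\beta)-\mathcal R_{\mathbf p}(f_{\beta'})\big|^{\gamma}\qquad(\beta,\beta'\in B).$$

*Proof sketch.* Compactness alone separates only pairs at a fixed distance. To get exact separation, we show that after enough blurring the gradient has a single nondegenerate zero. A change of variables holds this zero fixed, which makes the invariants along a suitable tree analytic in $\beta$. Theorem 1 applies to that tree, and a Noetherian argument selects finitely many paths. See Appendix C. □

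Analyticity has been used before to reduce infinitely many experiments to finitely many, for example by Sontag [18].

## 6 Conclusion

A blur, a first-order moment magnitude, and global pooling form a complete system of Euclidean invariants for nonnegative planar images with an exponential moment. For Gaussian filters and positive pixel images in a fixed compact range, a finite subsystem is complete and Hölder stable.

Our proofs do not bound the number or length of the paths, or the exponent $\gamma$. It also remains open whether a bounded number of $\mathcal M_1$ layers suffices for all images. Such bounds would measure what learned channel mixing saves.

## Appendix A: Large-Scale Expansions

### A.1 Auxiliary Setup

Let $(x)_l=x(x+1)\cdots(x+l-1)$. For integers $m,i,q\ge0$ and $k\ge r\ge2$, set
$$\ell_{m,i}=(m+2i+1)(\tfrac12)_{m+i},\qquad L_q(i)=\prod_{l=0}^{q-1}\big(i-\tfrac12-l\big),\qquad Q_{k,r}(i)=\frac{kr\,(\frac12)_{k+i-1}}{2\,\ell_{k-r,i}}.$$

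**Lemma A.1.** *Let $P=z^{m+i}\bar z^{\,i}$, and let $h$ range over real polynomials of bounded degree. The functional $\pi^{-1/2}\int P\,|\nabla(G(1+h))|$ has an asymptotic Taylor expansion to every order at $h=0$. Its terms of degree at most two are*
$$\frac{m+2i+1}{\sqrt\pi}\int\frac{P\,G\,(1+h)}{|z|}+\frac1{4\sqrt\pi}\int\frac{P\,G\,(\partial_\theta h)^2}{|z|^3}. \tag{A.1}$$

*Proof.* We have $|\nabla(G(1+h))|=2G\,|z+v(z)|$, where $v=zh-\frac12\nabla h$ is linear in $h$. Put $\varepsilon=\|h\|$. The region $|z|>\frac12\log(1/\varepsilon)$ contributes less than any power of $\varepsilon$.

On the disk $|z|\le\log(1/\varepsilon)$, the maps $z\mapsto z+\tau v(z)$, $0\le\tau\le1$, are diffeomorphisms close to the identity. Call their inverses $z_\tau(w)$. After changing variables, the integrand is $2|w|\,(PG)(z_1(w))\det Dz_1(w)$.

The $l$-th $\tau$-derivative of $(PG)(z_\tau)\det Dz_\tau$ is bounded by $\varepsilon^l e^{-|w|^2/2}$ times a polynomial in $|w|$. At $\tau=0$ it equals $G(w)$ times a polynomial in $w,\bar w$ and the coefficients of $h$. Taylor's formula in $\tau$ gives the expansion.

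To identify the first terms, let $v_\varrho,v_\theta$ be the radial and tangential components of $v$. Then
$$\Big||z+v|-|z|-v_\varrho-\frac{v_\theta^2}{2|z|}\Big|\le C\min\Big(\frac{|v|^2}{|z|},\frac{|v|^3}{|z|^2}\Big).$$
By dominated convergence, this error contributes $o(\varepsilon^2)$. Finally, $v_\theta=-\partial_\theta h/(2|z|)$ and $2G(|z|+v_\varrho)=-\partial_\varrho(G(1+h))$. Integrating by parts in $\varrho$ gives (A.1). □

### A.2 Moments of the Next Feature Map

Assumption 1 gives $\widehat V_1(\xi)=c_1(\xi_1+\mathrm j\xi_2)K(\xi)$, where $c_1\ne0$ and $K$ is real, radial and analytic, with $K(0)=1$. Put
$$t=\Big(n\int|z|^2V_0\Big)^{-1/2},\qquad \omega_t(z)=\frac{(\mathcal U_nf)(z/t)}{\sqrt\pi\,|c_1|\,t^3\int f}.$$
If $\zeta$ is the centroid of $\omega_t$, define
$$Y_{m,i}=\frac1{\ell_{m,i}}\int(z-\zeta)^{m+i}\,\overline{(z-\zeta)}^{\,i}\,\omega_t .$$
Rotating $f$ by $\alpha$ multiplies $Y_{m,i}$ by $e^{\mathrm jm\alpha}$. Below, monomials are taken in the moments of weight at least two.

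**Lemma A.2 (Expansion).** *For every image $f$ and every $J$, as $n\to\infty$,*
$$Y_{m,i}=\sum_\mu c_{\mu,i}(t)\,t^{\operatorname{wt}\mu}\,\mu(f)+O(t^{J+1}). \tag{A.2}$$
*The sum runs over monomials of frequency $m$ and weight at most $J$. Each $c_{\mu,i}$ is a real polynomial in $t^2$ independent of $f$. The leading coefficients $c_{\mu,i}(0)$ are as follows.*

*(i) For $\mu=a_{m+q,q}$ it is $L_q(i)$, and for $\mu=a_{k0}a_{0r}$ it is $Q_{k,r}(i)$. In both cases, when $m=1$, the value at $i=0$ must be subtracted.*

*(ii) For low weights they are given by Table A.1.*

**Table A.1. Leading coefficients.**

| $m$ | $\mu$ | $i=0$ | $i=1$ | $i=2$ |
|---|---|---|---|---|
| 1 | $a_{21}$ | 0 | 1 | 2 |
| 1 | $a_{32}$ | 0 | −1 | 0 |
| 1 | $a_{30}a_{02}$ | 0 | −3/8 | −1/2 |
| 2 | $a_{31}$ | −1/2 | 1/2 | 3/2 |
| 2 | $a_{42}$ | 3/4 | −1/4 | 3/4 |
| 2 | $X_1=a_{21}^2$ | −5/24 | 61/200 | 313/392 |
| 2 | $X_2=a_{30}a_{12}$ | 1/4 | 17/20 | 39/28 |
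| 2 | $X_3=a_{40}a_{02}$ | 10/3 | 14/5 | 18/7 |

*Proof.* Take $f$ centered and of mass one. Then $\sqrt\pi\,\omega_t$ is the magnitude of the function whose Fourier transform is
$$(\xi_1+\mathrm j\xi_2)\,K(t\xi)\,\widehat V_0(t\xi)^n\,\widehat f(t\xi).$$
We apply the usual Edgeworth argument [19].

For $|\xi|\le c/t$, with $c$ small, $\widehat V_0(t\xi)^n=e^{-|\xi|^2/4}\exp(t^{-2}\psi(t\xi))$, where $\psi$ is real, radial, analytic and $O(|\xi|^4)$. Taylor expansion in $t$ leaves a remainder which, with its $\xi$-derivatives, is bounded by $t^{J+1}e^{-|\xi|^2/8}$ times a polynomial. The region $|\xi|>c/t$ contributes an exponentially small amount to every Sobolev norm, because $\widehat V_0\in L^2$ and $\sup_{|\xi|\ge c}|\widehat V_0|<1$.

By Plancherel and Cauchy–Schwarz, the remainder is $O(t^{J+1})$ in $L^1$ with any polynomial weight. The magnitude is 1-Lipschitz, so in these norms
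$$\omega_t=\pi^{-1/2}|\nabla(G(1+h_t))|+O(t^{J+1}).$$
Here $G(1+h_t)$ is the truncation at order $t^J$ of
$$\Gamma_t(\Delta)\sum_{p,q}t^{p+q}a_{pq}\,H_{pq}G,\qquad H_{pq}G=(-\partial_z)^p(-\partial_{\bar z})^qG,$$
and $\Gamma_t(\Delta)=1+O(t^2)$ is a series in $t^2$ whose coefficients are real polynomials in the Laplacian.

Lemma A.1 now expands the uncentered moments $M_{pq}=\int z^p\bar z^q\omega_t$. Centering is a rational operation with denominator $M_{00}\to1$. Rotation covariance selects the monomials of frequency $m$, and reflection covariance makes their coefficients real. This proves (A.2). Leading coefficients can be computed with $\Gamma_t=1$.

*(i)* For large $x$, integration by parts gives
$$\int z^m|z|^{2x}H_{m+q,q}\,G=\Gamma(m+x+1)\,x(x-1)\cdots(x-q+1).$$
By analytic continuation this holds at $x=i-\frac12$. The linear part of (A.1) thus gives $\ell_{m,i}L_q(i)$.

For the quadratic part, use $H_{k0}=\bar z^k$, $H_{0r}=z^r$ and
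$$\pi^{-1/2}\int|z|^{2l-3}G=(\tfrac12)_{l-1}\qquad(l\ge1). \tag{A.3}$$
This gives $\ell_{m,i}Q_{k,r}(i)$.

The centroid contains only monomials of frequency one, so centering affects these two coefficients only if $m=1$. In that case it subtracts the value at $i=0$, since $\ell_{1,0}=1$ and $\ell_{1,i}=(i+1)\ell_{0,i}$.

*(ii)* Only $X_1$ and $X_2$ are not covered by (i). We have $H_{21}=\bar z(|z|^2-2)$ and $\zeta=-\frac12t^3a_{21}+O(t^5)$. Through weight six,
$$\ell_{2,i}Y_{2,i}=M_{i+2,i}-(i+2)\zeta M_{i+1,i}-i\bar\zeta M_{i+2,i-1}+\tbinom{i+2}2\zeta^2M_{ii}.$$
By (A.1) and (A.3), the coefficients of $X_1$ and $X_2$ are respectively
$$-\frac{4i^2+7}{8(2i+3)^2}+\frac{(i+1)(i+2)(4i-1)}{2(2i+3)^2},\qquad \frac{3(2i+1)}{4(2i+3)}+\frac{i(i+1)}{2i+3}.$$
In each expression the first term comes from $M_{i+2,i}$ and the second from centering. □

A prime will denote a rescaled output moment. For $p\ge q$,
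$$a'_{pq}:=t^{p+q}a_{pq}(\mathcal U_nf)=\kappa_{pq}\frac{Y_{p-q,q}}{Y_{0,0}},\qquad \kappa_{pq}=\frac{\ell_{p-q,q}}{p!\,q!},\qquad Y_{0,0}\to1. \tag{A.4}$$
We need the values
$$\kappa_{20}=\tfrac98,\quad\kappa_{21}=\tfrac32,\quad\kappa_{30}=\tfrac54,\quad\kappa_{31}=\tfrac{25}{16},\quad\kappa_{40}=\tfrac{175}{128},\quad\kappa_{32}=\tfrac{15}{16},\quad\kappa_{42}=\tfrac{245}{256}.$$

### A.3 Independence of Radial Profiles

**Lemma A.3.** *(i) For $q\ge1$, the numbers $L_q(0)$ and $L_q(1)$ are nonzero and have opposite signs. Hence $L_r$ and $Q_{k,r}$ are linearly independent on $\{0,1\}$.*

*(ii) For $r\ge3$, the functions $1,L_r,Q_{k,r}$ are linearly independent on $\{0,1,2\}$.*

*Proof.* We have $Q_{k,r}>0$ and
$$\frac{L_q(1)}{L_q(0)}=-\frac1{2q-1},\qquad\frac{L_q(2)}{L_q(0)}=\frac3{(2q-1)(2q-3)}.$$
This proves (i) and shows that $L_r$ is not monotone on $\{0,1,2\}$. With $m=k-r$ and $r\ge3$,
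$$\frac{Q_{k,r}(i+1)}{Q_{k,r}(i)}=\Big(1+\frac{r-1}{m+i+\frac12}\Big)\Big/\Big(1+\frac2{m+2i+1}\Big)>1.$$
So $Q_{k,r}$ is strictly increasing, and (ii) follows. □

## Appendix B: Proof of the Main Theorem

### B.1 Closed Classes

All images are centered. A class of pairs $(f,g)$ of equal mass is **closed** if, for each of its pairs, $(\mathcal U_nf,\mathcal U_ng)$ belongs to the class for infinitely many $n$. Limits $t\to0$ are taken along such $n$, and we pass to subsequences freely.

Write $\delta$ for the value at $g$ minus the value at $f$. On a closed class, $\delta Y_{0,0}=0$.

An invariant is **determined** on a class if its $\delta$ vanishes on every pair. A pair **matches** on an index set $\Lambda$ if, after applying some element of $O(2)$ to $g$, we have $\delta a_{pq}=0$ for all $(p,q)\in\Lambda$. The set $\Lambda$ is **determined** if every pair matches on it. Put $\Lambda_k=\{(p,q):p+q\le k\}$.

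Every relation used below is homogeneous in weight. If it holds throughout a closed class, it therefore also holds for the primed moments (A.4).

**Lemma B.1 (Persistence).** *If $f,g$ have equal mass and are not congruent, then $\mathcal U_nf$ and $\mathcal U_ng$ are not congruent for all large $n$.*

*Proof.* Otherwise, along a sequence, $Y_{m,i}(f)=Y_{m,i}(\mathfrak g_tg)$ for all $m,i$, with $\mathfrak g_t\in O(2)$. Absorbing a limit of $\mathfrak g_t$ into $g$, we may assume that $\mathfrak g_t\to\mathrm{id}$.

Some moment, say of weight $k$, differs between $f$ and $g$. Put
$$d_{pq}=t^{p+q}\big(a_{pq}(\mathfrak g_tg)-a_{pq}(f)\big),\qquad\varepsilon=\max_{p+q\le k}|d_{pq}|\ge ct^k.$$
Subtract the expansions (A.2) with $J=k$. Their remainders are uniform under rotation and are $o(\varepsilon)$. Nonlinear monomials contribute $O(t^2\varepsilon)$. So a limit $D\ne0$ of $d/\varepsilon$ satisfies
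$$\sum_qD_{m+q,q}L_q(i)=0\qquad\text{for all }m,i.$$
For $m=1$, the sum has $q\ge1$ and $L_q(i)$ is replaced by $L_q(i)-L_q(0)$. These polynomials in $i$ have distinct degrees. Hence $D=0$, a contradiction. □

Suppose that Theorem 1 fails. Let $\mathcal N\neq\emptyset$ be the class of noncongruent pairs whose invariants agree on some tree. If $\mathcal P$ is a tree containing $(n)$, then $\{\mathbf p:(n,\mathbf p)\in\mathcal P\}$ is a tree. By Lemma B.1, $\mathcal N$ is closed.

Let $r\in\{2,3,\dots,\infty\}$ be the least weight of a nonzero nonradial moment of any image occurring in $\mathcal N$. From now on we omit monomials that vanish throughout $\mathcal N$. Every nonradial factor then has weight at least $r$.

### B.2 The Reference Moment

**Lemma B.2.** *The number $r$ is finite, and on $\mathcal N$:*

*(i) the only nonradial moments of weight $r$ that can be nonzero are $a_{r0}$ and $a_{0r}$;*

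*(ii) if $r\ge3$, then $a_{pq}=0$ whenever $0<|p-q|<r$ and $p+q<2r$;*

*(iii) $|a_{r0}|$ and the moments $a_{ll}$, $l\le r$, are determined.*

*Proof.* A monomial of frequency zero and weight below $2r$ has only radial factors. If $l<r$ were least with $\delta a_{ll}\ne0$, then
$$\delta Y_{0,0}=L_l(0)\,t^{2l}\,\delta a_{ll}+o(t^{2l})\ne0.$$
So $a_{ll}$ is determined for $l<r$. If $r=\infty$, all moments would agree, which is impossible on $\mathcal N$.

*(ii)* Let $2\le m<r$. Then $a_{m0}=0$ throughout $\mathcal N$, so $Y_{m,0}=0$. Below weight $2r$, a monomial has at most one nonradial factor. The lowest nonzero $a_{m+q,q}$ of weight below $2r$ would therefore give a nonzero leading term of $Y_{m,0}$. So there is none.

The same argument works for $m=1$, using $Y_{1,1}$ and Lemma A.3(i), once we know that $a_{21}=0$ on $\mathcal N$. This is automatic for $r\ge4$.

For $r=3$, we have just shown that $a_{20}=a_{31}=0$, so $Y_{2,0}=Y_{2,1}=0$. The coefficient of $t^6$ in $Y_{2,0}+3Y_{2,1}$ gives
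$$\tfrac{53}{75}a_{21}^2+\tfrac{14}5a_{30}a_{12}=0\quad\text{on }\mathcal N.$$
Apply this identity to the outputs. At leading order its two terms are multiplied by $\kappa_{21}^2=\frac94$ and $\kappa_{30}\kappa_{21}=\frac{15}8$. These factors differ, so $a_{21}=0$.

*(i)* This is immediate for $r=2$ and follows from (ii) otherwise.

*(iii)* Since $a_{11}$ is determined, $\delta Y_{0,i}=0$ for $i=0,1$. At order $t^{2r}$ this reads
$$L_r(i)\,\delta a_{rr}+Q_{r,r}(i)\,\delta|a_{r0}|^2=0.$$
Apply Lemma A.3(i). □

Let $\mathcal C\subset\mathcal N$ consist of the pairs with $a_{r0}\ne0$. This class is nonempty. It is closed because $Y_{r,0}=t^ra_{r0}+o(t^r)$.

### B.3 Alignment at Low Order

**Lemma B.3.** *On $\mathcal C$, the set $\Lambda_r\cup\{(r+1,1)\}$ is determined. If $r=2$, then $\Lambda_4$ is determined.*

*Proof.* Rotate each image so that $a_{r0}=b>0$. The value $b$ is the same for both. Write
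$$b_q=a_{r+q,q},\qquad y=\operatorname{Im}b_1,\qquad Y_i=Y_{r,i}.$$

**Step 1: the expansion at frequency $r$.** By Lemma A.2,
$$Y_i=t^r(1+t^2u_i)\,b+t^{r+2}\big(L_1(i)+t^2v_i\big)b_1+t^{r+4}\big(L_2(i)b_2+S(i)\big)+o(t^{r+4}). \tag{B.1}$$
Here $u_i,v_i$ are real polynomials in $t,b,a_{11},a_{22}$, so they agree for $f$ and $g$.

For $r=2$, we have $S(i)=\sum_{\nu=1}^3S_\nu(i)X_\nu$, where $S_\nu(i)$ is the entry for $X_\nu$ in Table A.1.

For $r\ge3$, we have $S=0$, because a monomial of frequency $r$ with several nonradial factors has weight at least $3r>r+4$. This is clear for three or more factors. For two factors, one has absolute frequency below $r$ or at least $2r$, and so has weight at least $2r$ by Lemma B.2(ii).

Since $|a_{r0}|$ is determined, $\delta|Y_0|^2=0$. Order $t^{2r+2}$ gives $\operatorname{Re}\delta b_1=0$. Thus $\operatorname{Re}(a_{r+1,1}a_{0r})$ is determined, and so $\delta\operatorname{Re}(Y_1\overline{Y_0})=0$. At order $t^{2r+4}$, the two identities give
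$$\tfrac14\,\delta(y^2)+2b\operatorname{Re}\delta\big(\tfrac34b_2+S(0)\big)=0,$$
$$-\tfrac14\,\delta(y^2)+b\operatorname{Re}\delta\big(\tfrac12b_2+S(0)+S(1)\big)=0.$$
Eliminating $b_2$, we obtain
$$\delta\Big(y^2/b-\operatorname{Re}\big(S(0)+3S(1)\big)\Big)=0. \tag{B.2}$$
If $r\ge3$, then $y^2$ is determined. Reflecting $g$ if necessary proves the lemma in this case. For the remaining steps, $r=2$.

**Step 2: real parts.** By Table A.1,
$$S(0)+3S(1)=\tfrac{53}{75}X_1+\tfrac{14}5X_2+\tfrac{176}{15}X_3.$$
Rotate each output so that $b'=a'_{20}>0$. This rotation can be chosen to tend to the identity. From (A.2), (A.4) and (B.1),
$$b'=\tfrac98t^2b+o(t^2),\qquad y'=\tfrac{25}{16}t^4y+o(t^4),\qquad\delta X_\nu'=\lambda_\nu t^6\,\delta X_\nu+o(t^6), \tag{B.3}$$
where $(\lambda_1,\lambda_2,\lambda_3)=(\frac94,\frac{15}8,\frac{1575}{1024})$. The term in $X_3'$ proportional to $b^3$ cancels in the difference.

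Apply (B.2) to the outputs, divide by $t^6$, and let $t\to0$. We get the same identity on $\mathcal C$ with its four terms multiplied by the distinct numbers $\frac{625}{288},\lambda_1,\lambda_2,\lambda_3$. Repeating this gives a Vandermonde system. Hence $y^2$ and each $\operatorname{Re}X_\nu$ are determined.

**Step 3: imaginary parts.** Put $Z=\operatorname{Im}(-b_2+S(1)-S(0))$. From (B.1),
$$\operatorname{Im}(Y_1\overline{Y_0})=t^6(b+t^2w_1)\,y+t^8bZ+o(t^8), \tag{B.4}$$
$$\operatorname{Im}(Y_2\overline{Y_0})=t^6(2b+t^2w_2)\,y+t^8b\operatorname{Im}\big(S(2)-S(0)\big)+o(t^8), \tag{B.5}$$
where $w_1,w_2$ are real and agree for $f$ and $g$. Also
$$y'=\kappa_{31}\frac{\operatorname{Im}(Y_1\overline{Y_0})}{|Y_0|\,Y_{0,0}},\qquad\operatorname{Im}b_2'=\kappa_{42}\frac{\operatorname{Im}(Y_2\overline{Y_0})}{|Y_0|\,Y_{0,0}},$$
and the denominator agrees for $f$ and $g$. Define
$$e_\nu=\lambda_\nu\big(S_\nu(1)-S_\nu(0)\big)-\kappa_{42}\big(S_\nu(2)-S_\nu(0)\big),\qquad E_l=\sum_\nu e_\nu\lambda_\nu^l\operatorname{Im}X_\nu.$$
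Table A.1 gives $(e_1,e_2,e_3)=(\frac{919}{4800},\frac1{32},-\frac{35}{384})$, all nonzero.

Along any sequence $t\to0$, three implications hold.

- If $\delta y'=0$, then $\delta y=\delta Z=0$, by (B.4).
- If $\delta y'=\delta Z'=0$, then $\delta E_0=0$. Indeed $\delta y=0$, so (B.3) and (B.5) give $\delta Z'=t^6\delta E_0+o(t^6)$.
- If $\delta E_l'=0$, then $\delta E_{l+1}=0$, by (B.3).

Every entry of the list $y,Z,E_0,E_1,E_2$ changes sign under reflection. Suppose that an initial segment of the list agrees, up to one common sign, on every pair in $\mathcal C$. By Step 2, this holds for the segment consisting of $y$.

Apply this to the outputs of a pair. Pass to a subsequence on which the sign is constant, and reflect $g$ to make it positive. The three implications show that the next longer segment agrees on the pair. By induction the whole list agrees up to one sign.

Since the $\lambda_\nu$ are distinct, after a possible reflection we have $\delta y=0$ and $\delta\operatorname{Im}X_\nu=0$. The two images now share
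$$a_{11},\quad a_{22},\quad a_{20},\quad a_{31},\quad a_{40},\quad a_{21}^2,\quad a_{30}a_{12}. \tag{B.6}$$

**Step 4: weight three.** Rotation by $\pi$ preserves (B.6) and negates $a_{21}$. So a pair with $a_{21}\ne0$ matches on $\Lambda_4$. Let $\mathcal D\subset\mathcal C$ consist of the pairs that do not match on $\Lambda_4$. Then $a_{21}=0$ throughout $\mathcal D$.

The class $\mathcal D$ is closed. To see this, suppose that infinitely many outputs of a pair in $\mathcal C$ match on $\Lambda_4$, and absorb a limit of the matching isometries into $g$. The leading terms of $Y_{2,0},Y_{1,1},Y_{3,0},Y_{4,0}$ and $\operatorname{Im}(Y_1\overline{Y_0})$ show that $a_{20},a_{21},a_{30},a_{40}$ and $\operatorname{Im}(a_{31}a_{02})$ agree. Since $a_{11}$, $a_{22}$ and $\operatorname{Re}(a_{31}a_{02})$ are determined, the pair itself matches on $\Lambda_4$.

Thus $Y_{1,1}=0$ on $\mathcal D$. With $X=a_{30}a_{02}$, Table A.1 gives
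$$a_{32}+\tfrac38X=0\quad\text{on }\mathcal D.$$
The same table and (A.4) give
$$a'_{32}=-\tfrac{15}{32}t^5X+o(t^5),\qquad X'=\tfrac{45}{32}t^5X+o(t^5).$$
Applying the identity to the outputs yields $\frac{15}{256}X=0$. So $a_{21}=a_{30}=0$ on $\mathcal D$. By (B.6), every pair in $\mathcal D$ then matches on $\Lambda_4$, so $\mathcal D$ is empty. □

### B.4 Lowering the Frequency

**Lemma B.4.** *Let $k>r$, with $k\ge5$ if $r=2$. If $\Lambda_{k-1}\cup\{(r+1,1)\}$ is determined on $\mathcal C$, then so is $\Lambda_k\cup\{(r+1,1)\}$.*

*Proof.* Let $\Lambda$ be any determined set containing $\Lambda_{k-1}\cup\{(r+1,1)\}$. The outputs of a pair in $\mathcal C$ match on $\Lambda$. After absorbing a limit into $g$, the matching isometries are rotations by angles $\alpha_t\to0$. Thus
$$\delta Y_{m,i}=(1-e^{\mathrm jm\alpha_t})\,Y_{m,i}(g)\qquad\text{for }(m+i,i)\in\Lambda.$$
By Lemma B.2(i), $Y_{r,i}=t^ra_{r0}+o(t^r)$, while $Y_{m,i}=o(t^r)$ for $m\ne0,r$. Put $\eta=-\mathrm jr\alpha_tt^ra_{r0}(g)$, so that $\eta=o(t^r)$. For $(m+i,i)\in\Lambda$,
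$$\delta Y_{m,i}=\begin{cases}(1+o(1))\,\eta,&m=r,\\ o(1)\,\eta,&m\ne r.\end{cases} \tag{B.7}$$

**Step 1: low frequencies.** We claim that in this alignment $\delta a_{pq}=0$ on
$$\Lambda^*=\{(p,q):|p-q|<k,\ p+q<k+r\}.$$
Otherwise let $w<k+r$ be the least weight of a violation.

Consider a nonlinear monomial of frequency $m\in[0,k)$ and weight at most $w$ that differs between $f$ and $g$. It has a differing factor of weight below $w$. That factor has absolute frequency at least $k$, and hence weight at least $k$. The remaining factors then have nonzero total frequency, and hence weight at least $r$. This contradicts $w<k+r$.

So for $0\le m<k$ we have $\delta Y_{m,i}=O(t^w)$. Its coefficient at order $t^w$ is the linear term in $\delta a_{m+q,q}$ with $m+2q=w$, or zero if no such $q$ exists.

Take $m=r$ and $i=0,1$ in (B.7). This gives $\eta=O(t^w)$, and shows that $L_q(i)\,\delta a_{r+q,q}$ is the same for both values of $i$. If $q\ge1$, Lemma A.3(i) gives $\delta a_{r+q,q}=0$. If $q=0$, the same conclusion follows from $\eta=o(t^r)$.

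For every other $m<k$, (B.7) now gives $\delta Y_{m,i}=o(t^w)$. Use $i=0$, or $i=1$ when $m=1$. The latter index lies in $\Lambda$ because $k\ge4$. The linear coefficient is nonzero, so $\delta a_{m+q,q}=0$. There is thus no violation at weight $w$, which proves the claim.

**Step 2: frequency $k$.** Step 1 shows that $\Lambda^*$ is determined. It contains $\Lambda_{k-1}\cup\{(r+1,1)\}$, so we may repeat the construction with $\Lambda=\Lambda^*$. In the resulting alignment, the moments agree on $\Lambda^*$ and (B.7) holds on $\Lambda^*$.

The weight count of Step 1 gives $\delta Y_{r,0}=O(t^{k+r})$, so $\eta=O(t^{k+r})$.

Now take $m=k-r$. By the same count and Lemma B.2(i), the only monomials of frequency $m$ and weight at most $k+r$ that can differ are $a_{kr}$ and $a_{k0}a_{0r}$. Moreover, $(m+i,i)\in\Lambda^*$ for $0\le i<r$. Divide (B.7) by $t^{k+r}$ and pass to a limit:
$$L_r(i)\,\delta a_{kr}+Q_{k,r}(i)\,a_{0r}\,\delta a_{k0}=c_*\qquad(0\le i<r).$$
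The constant $c_*$ accounts for centering when $m=1$ and for $\eta$ when $m=r$. It is zero otherwise.

If $r=2$, then $m\ge3$, so $c_*=0$ and Lemma A.3(i) applies. If $r\ge3$, Lemma A.3(ii) applies. In both cases $a_{0r}\,\delta a_{k0}=0$, and so $\delta a_{k0}=0$. Since $\Lambda_k\subset\Lambda^*\cup\{(k,0),(0,k)\}$, the lemma follows. □

### B.5 The Main Theorem

*Proof of Theorem 1.* Congruent images have equal invariants. If the converse fails, choose a pair in $\mathcal C$. By Lemmas B.3 and B.4, it matches on every $\Lambda_k$. The sets of matching elements of $O(2)$ are nonempty, compact and nested, so one element matches all moments. The masses also agree. The two images are therefore congruent, contrary to $\mathcal C\subset\mathcal N$. □

## Appendix C: Proof of Finite Completeness

### C.1 Analytic Dependence Along a Tree

We use the Gaussian pair and real coordinates $x,y\in\mathbb R^2$. A family of images $u_\beta$, defined for $\beta$ near $B$, is **regular** if the following conditions hold.

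(a) For some $c>0$, $\sup_{\beta\in B}\int e^{c|y|^2}u_\beta<\infty$.

(b) On a complex neighborhood of each $\beta_0\in B$ there are holomorphic maps $\beta\mapsto h_\beta\in L^\infty(\mathbb R^2;\mathbb C)$ and $\beta\mapsto d_\beta\in L^\infty(\mathbb R^2;\mathbb C^2)$. Both vanish at $\beta_0$, and $d_\beta$ is supported in a fixed disk. For real $\beta$, the measure $u_\beta\,dy$ is the pushforward of $(1+h_\beta)u_{\beta_0}\,dy$ under $y\mapsto y+d_\beta(y)$.

(c) In (b), either $d_\beta\equiv0$ or $u_{\beta_0}>0$ almost everywhere.

The mass of a regular family is real analytic near $B$, and hence bounded below on $B$. The pixel family is regular with $d_\beta=0$, since its intensities are positive.

**Lemma C.1.** *If $u_\beta$ is regular, then so is $\mathcal U_nu_\beta$ for all large $n$.*

*Proof.* Put $s=n+1$. Up to a constant factor, $\mathcal U_nu_\beta=|W_\beta|$, where
$$W_\beta(x)=\int(x-y)\,e^{-|x-y|^2/s}\,u_\beta(y)\,dy=\varphi_\beta(x)\big(x-T_\beta(x)\big).$$
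Here $\varphi_\beta(x)=\int e^{-|x-y|^2/s}u_\beta(y)\,dy$, and $T_\beta(x)$ is the mean of the probability measure
$$\nu_x=Z_x^{-1}e^{(2x\cdot y-|y|^2)/s}\,u_\beta(y)\,dy.$$
Condition (a) passes to $|W_\beta|$ with a smaller $c$.

**The zero of $W_\beta$.** Let $M(x)=\int|y|^2d\nu_x$. Jensen's inequality gives $Z_x\ge C^{-1}e^{-C(1+|x|)/s}$ and
$$e^{cM(x)/2}\le\int e^{c|y|^2/2}\,d\nu_x\le Z_x^{-1}e^{2|x|^2/(cs^2)}\int e^{c|y|^2}u_\beta.$$
Consequently,
$$|T_\beta(x)|\le M(x)^{1/2}\le C_0(1+|x|/s),$$
uniformly in $\beta\in B$ and $s\ge1$.

For large $s$, the map $T_\beta$ sends the disk $|x|\le2C_0$ into itself and has no fixed point outside it. On this disk, $DT_\beta=\frac2s\operatorname{Cov}(\nu_x)$ has norm below $\frac12$. Thus $W_\beta$ has exactly one zero, and that zero is nondegenerate. Moreover,
$$|W_\beta(x)|\ge\tfrac14|x|\,\varphi_\beta(x)\qquad(|x|\ge4C_0). \tag{C.1}$$
In particular, the output satisfies (c).

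**Complex parameters.** Fix such an $s$ and a point $\beta_0\in B$. Substitute (b) into the integral for $W_\beta$, reading squared lengths as complex bilinear products. This extends $W_\beta(x)$ holomorphically in $(\beta,x)$. For large real $x$, uniformly in $\beta$ near $\beta_0$,
$$|W_\beta(x)|\le C|x|\,\varphi_{\beta_0}(x). \tag{C.2}$$
Indeed, the part of the integral where $d_\beta=0$ is at most $C(|x|+M(x)^{1/2})\varphi_{\beta_0}(x)$. The remaining part, if present, is at most $e^{-|x|^2/s+C|x|}$. In that case $u_{\beta_0}>0$ almost everywhere, so $e^{|x|^2/s}\varphi_{\beta_0}(x)$ grows faster than every exponential. This proves (C.2).

**Holding the zero fixed.** Let $x_\beta$ be the holomorphic continuation of the zero, given by the implicit function theorem. Choose a real $\chi\in C_c^\infty$ equal to one near $x_{\beta_0}$, and put
$$\tilde d_\beta(y)=\chi(y)(x_\beta-x_{\beta_0}),\qquad v_\beta(y)=\frac{W_\beta(y+\tilde d_\beta(y))}{|W_{\beta_0}(y)|}.$$
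The function $v_\beta(y)$ is bounded uniformly in $\beta$ and $y$. Near $x_{\beta_0}$, this holds because the numerator vanishes at that point and the zero of $W_{\beta_0}$ is nondegenerate. At infinity it follows from (C.1) and (C.2), and elsewhere from compactness.

By Cauchy's estimates, $\beta\mapsto v_\beta$ is holomorphic into $L^\infty$. Since $v_{\beta_0}\cdot v_{\beta_0}=1$, the function
$$1+\tilde h_\beta=(v_\beta\cdot v_\beta)^{1/2}\det(I+D\tilde d_\beta)$$
is holomorphic into $L^\infty$ near $\beta_0$. For real $\beta$ near $\beta_0$, the map $y\mapsto y+\tilde d_\beta(y)$ is a real diffeomorphism. The change of variables formula gives (b) for $|W_\beta|$. □

### C.2 Selecting Finitely Many Paths

We use two published results.

- **Frisch's theorem** [20]. The ring of germs of analytic functions along a compact cube in $\mathbb R^d$ is Noetherian.
- **The Łojasiewicz inequality** [21]. If $F_1,F_2$ are continuous subanalytic functions on a compact cube and $F_1^{-1}(0)\subset F_2^{-1}(0)$, then $|F_2|\le C|F_1|^\gamma$ for some $C,\gamma>0$.

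*Proof of Theorem 2.* By Lemma C.1, the paths along which the pixel family stays regular form a tree $\mathcal P$. For $\mathbf p\in\mathcal P$, the function
$$D_{\mathbf p}(\beta,\beta')=\mathcal R_{\mathbf p}(f_\beta)-\mathcal R_{\mathbf p}(f_{\beta'})$$
is analytic near $B\times B$. By Frisch's theorem, the ideal generated by all these functions is generated by finitely many of them, indexed by a set $\mathcal P_0$.

Wherever those finitely many vanish, every $D_{\mathbf p}$ with $\mathbf p\in\mathcal P$ vanishes. Theorem 1 then gives $\beta'\in\mathfrak G\beta$. Apply the Łojasiewicz inequality with
$$F_1=\max_{\mathbf p\in\mathcal P_0}|D_{\mathbf p}|,\qquad F_2=\min_{\mathfrak g\in\mathfrak G}\|\beta-\mathfrak g\beta'\|.\qquad\square$$
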